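# Exact Root-n Posterior Contraction for Dynamic Correlation Models with Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulson, Matteson and Wells model time-varying correlation matrices by combining dynamic shrinkage priors with factor stochastic volatility. Their posterior contraction theorem has rate $n^{-1/(2+c_\theta)}$, where $c_\theta$ is the number of static parameters. It is confined to a sieve, and its proof treats the latent states as known. We study the posterior given the returns alone, under the same prior and on the whole parameter space. If the error components of the true model are nonzero and distinct, this posterior contracts at exactly the rate $n^{-1/2}$, up to the signs and labels of the components. The rate holds in their averaged Hellinger distance and in Euclidean distance, so it covers the shrinkage hyperparameters. We also show that the posterior of the latent path and the smoother that knows the true parameter are mutually contiguous. The proof rests on an identification argument that needs no moments of the returns, and on tests whose power is uniform up to the unit-root boundary.

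## 1 Introduction

Bayesian models for changing dependence commonly use random-walk regression coefficients, factor stochastic volatility [2], or both. The dynamic shrinkage process (DSP) of Kowal, Matteson and Ruppert [3] lets the variance of the random-walk steps evolve over time. Coulson, Matteson and Wells [1] combine these ingredients in a model for asset returns, which they call DSP-MFSV-CAPM.

Most contraction results concern neighbouring problems. Rates are known for shrinkage priors on the differences of a deterministic signal [4, 5], and for factor models with smooth deterministic loadings [6]. For hidden Markov models, Gassiat and Rousseau [7] obtain rates under uniform ergodicity. Douc, Olsson and Roueff [8] allow noncompact state and parameter spaces and prove consistency, without a rate, when the chain has an invariant distribution. The random walks in DSP-MFSV-CAPM have none.

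The only contraction result we know for this model is Theorem 5 of [1]. Its rate is $n^{-1/(2+c_\theta)}$, which is $n^{-1/311}$ for the 30 assets and three factors used there. It controls posterior mass only inside a sieve. Its proof applies the theory of [9] to a Gaussian experiment in which the latent path is fixed, and neither that likelihood nor the resulting distance depends on the DSP hyperparameters. The entropy and prior-mass estimates in [1] are logarithmic, so they would already support the rate $\sqrt{\log n/n}$ in that experiment. They do not control the posterior in which the path is integrated out.

That posterior presents two difficulties. The coefficient increments have no mean, so the returns are nonstationary and their moments cannot identify the parameters. In addition, the prior gives more mass to nearly nonstationary volatility processes than to a root-$n$ neighbourhood of the truth. These alternatives cannot be discarded on grounds of prior mass, and must be tested.

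We prove three things. First, the model is identified, globally and to first order, without rank or triangularity restrictions on the loadings. Second, the truth can be tested against the entire complement of any neighbourhood, with exponentially small type II error. Third, the posterior contracts at the optimal rate $n^{-1/2}$, and not knowing the static parameters costs nothing in the rate at which the latent path is recovered.

Several of our tools have antecedents. Contraction from tests and prior mass follows [9, 10], and bounding the observed divergence by the complete-data divergence follows [8]. Block averages are used to separate hidden Markov laws in [11], and compactness is used to obtain uniform tests for ergodic processes in [12]. Identification of factors through heteroskedasticity is studied in [13, 14]. Characteristic functions are used to separate permanent from transitory shocks in [15].

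Section 2 gives the model. Section 3 states the intermediate propositions and the main theorem, and Section 4 concludes. Complete proofs are in the Supplementary Material.

## 2 Model for returns

### Terminology and notation

The numbers $N$ of assets and $r$ of factors are fixed. We observe the excess market return $x_t$ and the vector $\mathbf r_t$ of excess asset returns. Write $Y_t=(x_t,\mathbf r_t)$ and $Y=Y_{1:n}$. Positive constants $c,C$ may depend on the true parameter, but not on $n$.

### 2.1 Observation equation

The log-variance processes are indexed by $x$ for the market, by $\alpha_a,\beta_a$ for the coefficients of asset $a$, and by a set $\mathcal E$ of $N+r$ error components. For each index $j$,
$$
h_{j,t}=\mu_j+\phi_j(h_{j,t-1}-\mu_j)+\sigma_j\eta_{j,t},\qquad W_{j,t}=e^{h_{j,t}},\qquad \varepsilon_{j,t}=W_{j,t}^{1/2}z_{j,t}. \tag{1}
$$
All innovations are independent, and $z_{j,t}\sim N(0,1)$.

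For the DSP indices $\alpha_a,\beta_a$ we have $\sigma_j=1$ and $h_{j,0}=\mu_j+\eta_{j,0}$, and $\eta_{j,t}$ has density $f(y)=\{2\pi\cosh(y/2)\}^{-1}$. For the other indices, $\eta_{j,t}\sim N(0,1)$ and $h_j$ is stationary. The observations satisfy
$$
\begin{gathered}
x_t=\varepsilon_{x,t},\qquad \mathbf r_t=\boldsymbol\alpha_t+x_t\boldsymbol\beta_t+\sum_{j\in\mathcal E}u_j\varepsilon_{j,t},\\
\alpha_{a,t+1}=\alpha_{a,t}+\varepsilon_{\alpha_a,t},\qquad \beta_{a,t+1}=\beta_{a,t}+\varepsilon_{\beta_a,t}.
\end{gathered} \tag{2}
$$
The pair $(\boldsymbol\alpha_0,\boldsymbol\beta_0)$ is independent of the innovations and has an arbitrary fixed law.

The $u_j$ are unit vectors, and we put $\ell_j=e^{\mu_j/2}u_j$. The idiosyncratic error of asset $a$ has $u_j=e_a$. The factors form a subset $\mathcal F\subset\mathcal E$, and their vectors $\ell_j$ are the columns of the loading matrix $\Lambda$. This is the model of [1], with the length of each column moved into the mean of its log-variance.

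The parameter $\theta$ consists of $\Lambda$, all $\phi_j$, the $\sigma_j$ of the Gaussian processes, and the $\mu_j$ with $j\notin\mathcal F$. Its dimension is $c_\theta=3+7N+2r+Nr$. Let $\Theta$ be the open set on which $|\phi_j|<1$, $\sigma_j>0$, and no column of $\Lambda$ vanishes. The latent path is $S=(h_t,\boldsymbol\alpha_t,\boldsymbol\beta_t)_{0\le t\le n}$.

### 2.2 Prior specification

We use the prior $\Pi_n$ of [1], which gives $\Theta$ probability one. For $j\in\{\alpha_a,\beta_a\}$,
$$
\mu_j=\log(\tau_{a,0}^2\tau_j^2),\qquad \tau_{a,0}\sim C^+(0,n^{-1/2}),\qquad \tau_j\sim C^+(0,1).
$$
The loadings follow the hierarchy
$$
\Lambda_{ak}\sim N(0,\tau_{ak}^2),\qquad \tau_{ak}^2\sim\mathrm{Ga}(0.1,\,0.05\lambda_a^2),\qquad \lambda_a^2\sim\mathrm{Ga}(1,1).
$$
The remaining coordinates have independent normal, gamma and rescaled beta priors. We use only that these densities are fixed, positive and continuous. Throughout, $\Pi_n(\cdot\mid Y)$ is the posterior given the observed returns alone.

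### 2.3 Symmetries and distances

Fix $\theta_0\in\Theta$. Let $[\theta_0]$ be the finite set of parameters that share its market and DSP coordinates and its multiset of triples
$$
(\ell_j\ell_j^\top,\phi_j,\sigma_j),\qquad j\in\mathcal E.
$$
All of them give $Y$ the same law. We call $\theta_0$ *regular* if these $N+r$ triples are distinct. Regular points form an open set of full measure. They include points with sparse loadings and points with $r>N$.

For $\theta\in\Theta$, let $\theta_*$ be a nearest point of $[\theta_0]$, with ties broken in a fixed order. Put
$$
\varrho(\theta)=\|\theta-\theta_*\|.
$$
If $\theta_0$ is regular, a unique permutation of $\mathcal E$ matches the triples of $\theta_0$ with those of $\theta_*$. Relabelling $S$ by it carries the law of $(Y,S)$ under $\theta_0$ to its law under $\theta_*$.

To define the distance of [1], give the true path the labels of $\theta_*$, and let $\tilde h_j$ be a true factor log-variance minus its true mean. Holding these paths fixed, set
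$$
\Sigma_t(\theta)=\sum_{j\in\mathcal F}\ell_j\ell_j^\top e^{\phi_j\tilde h_{j,t-1}+\sigma_j^2/2}+\sum_{j\in\mathcal E\setminus\mathcal F}u_ju_j^\top e^{\mu_j+\phi_j(h_{j,t-1}-\mu_j)+\sigma_j^2/2},
$$
$$
d_n^2(\theta)=\frac1n\sum_{t=1}^nH^2\big(N(0,\Sigma_t(\theta)),\,N(0,\Sigma_t(\theta_*))\big),
$$
where $H$ is the Hellinger distance. Apart from the relabelling, this is $d_{n,S_{0,n}}(\theta,\theta_0)$ in [1].

## 3 Posterior contraction

We state four propositions, each with an outline of its proof, and then the theorem.

**Proposition 1.** *Let $\theta_0\in\Theta$, and let $D=c_\theta-\frac45\#\{(a,k):\Lambda_{0,ak}=0\}$. There is $\delta_0>0$ such that:*

*(a) $\Pi_n(\varrho\le\delta)\asymp n^{-N/2}\delta^D$, uniformly in $n$ and $0<\delta\le\delta_0$;*

*(b) if $\theta,\theta'$ lie within $\delta_0$ of the same point of $[\theta_0]$, the Kullback–Leibler divergence between their laws for $(Y,S)$ is at most $Cn\|\theta-\theta'\|^2$.*

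Part (a) accounts for the shrinking global scale and for the poles of the loading prior. Part (b) follows from the chain rule.

Our tests use bounded statistics from which the levels of the random walks cancel. For $L\ge3$, let $\mathcal X_L\subset\mathbb R^L$ be the set of vectors with distinct nonzero entries. Let $P_x$ be the orthogonal projection onto $\{\mathbf 1,x\}^\perp$. For a continuous, compactly supported function $\chi$ on $\mathcal X_L\times\mathbb R^{N\times L}$, define
$$
T_\chi(Y_{1:L})=\int\chi(x,U)\cos\langle UP_x,\mathbf r_{1:L}\rangle\,dU,\qquad x=x_{1:L}, \tag{3}
$$
with $T_\chi=0$ when $x\notin\mathcal X_L$. The conditional mean of $T_\chi$ given the variances is a function $G_\chi(u,W)$, which extends continuously to variances in $[0,\infty]$ (Section A.1). Let $g_\chi(\theta)$ be its mean when all log-variances are stationary. "Every $\chi$" below includes every $L\ge3$.

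A *limit model* consists of unit vectors $(u_j)_{j\in\mathcal E}$ and independent variance processes, one for each index. Each process is of one of two kinds:

- *active*: the exponential of a stationary solution of (1), with $|\phi_j|<1$ and $\sigma_j>0$;
- *frozen*: a deterministic sequence in $[0,\infty)$ with $W_{j,t+2}=W_{j,t}$.

**Proposition 2.** *Let $\theta_0\in\Theta$.*

*(a) If a limit model has $EG_\chi=g_\chi(\theta_0)$ for every $\chi$, then all its processes are active. Its market and DSP parameters and its multiset of triples are those of $\theta_0$.*

*(b) If $\theta_0$ is regular, the vectors $\nabla g_\chi(\theta_0)$ span $\mathbb R^{c_\theta}$.*

Large market returns isolate the increments of $\beta$. To separate $\alpha$ from the errors, we change the signs of the partial sums of the weights in (3). This leaves the contribution of $\alpha$ unchanged and alters that of the errors. Cumulants then separate the lognormal error components.

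**Proposition 3.** *For every $\theta_0\in\Theta$ and $\epsilon>0$ there are tests $\varphi_n(Y)$ and $c>0$ such that $E_{\theta_0}\varphi_n\to0$ and, for large $n$,*
$$
\sup_{\theta\in\Theta:\ \varrho(\theta)\ge\epsilon}E_\theta(1-\varphi_n)\le e^{-cn}.
$$

We classify all limits of the autoregressions (1), allowing parameters and initial states to diverge. Alternatives that imitate the truth on longer and longer blocks would produce a limit model contradicting Proposition 2(a). So one fixed block length separates the truth from every alternative and every initial state. The Markov property then gives an exponential bound.

**Proposition 4.** *Let $\theta_0$ be regular and $p\ge2$. There are $\delta_1,C>0$ such that, for large $n$ and every $M\ge1$, some test $\varphi_{n,M}(Y)$ satisfies*
$$
E_{\theta_0}\varphi_{n,M}\le CM^{-p},\qquad E_\theta(1-\varphi_{n,M})\le C\{\sqrt n\,\varrho(\theta)\}^{-p}\quad\text{if }M/\sqrt n\le\varrho(\theta)\le\delta_1.
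$$

By Proposition 2(b), finitely many means $g_\chi$ determine $\theta$ locally. Their empirical versions have errors of order $n^{-1/2}$ in every $L^p$.

For the last part of the theorem, let $\mathbb P_n$ be the law of $(Y,S)$ under $\theta_0$. Equivalently, $Y$ is generated under $\theta_0$ and $S$ is drawn from the smoother that knows $\theta_0$. Let $\mathbb Q_n$ be the law obtained by generating $Y$ under $\theta_0$, drawing $(\theta,S)$ from the posterior, and relabelling $S$ from $\theta_*$ to $\theta_0$.

**Theorem 5.** *Let the data be generated under $\theta_0\in\Theta$.*

*(a) For every $\epsilon>0$, $\Pi_n(\varrho\ge\epsilon\mid Y)\to0$ in probability.*

*(b) If $\theta_0$ is regular, then for every $M_n\to\infty$,*
$$
\Pi_n\Big(\theta\in\Theta:\ \frac1{M_n\sqrt n}\le\varrho(\theta)\le\frac{M_n}{\sqrt n},\ \ \frac1{M_n\sqrt n}\le d_n(\theta)\le\frac{M_n}{\sqrt n}\ \Big|\ Y\Big)\xrightarrow{P_{\theta_0}}1.
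$$

*(c) If $\theta_0$ is regular, then $\mathbb P_n$ and $\mathbb Q_n$ are mutually contiguous.*

The rate in (b) is optimal. Shifting $\mu_{\beta_1}$ by $c/\sqrt n$ gives a divergence of at most $Cc^2$ by Proposition 1(b), so the two-point bound excludes a faster locally uniform rate for any estimator.

Part (c) concerns the volatility and coefficient paths from which correlations are computed. Adjoining the true path, conditionally independently given $Y$, does not change $d\mathbb Q_n/d\mathbb P_n$. Hence, for any loss, the posterior contracts around the true path at a given rate if and only if the smoother that knows $\theta_0$ does.

The relabelling is necessary. For generic $\theta_0$ with $N,r\ge2$, the statement of [1] without relabelling fails for the posterior given $Y$ (Section A.7).

### Limitations

The model is assumed to be correctly specified. We exclude zero columns of the true loading matrix, since the volatility parameters of such a factor do not affect the data. When two true triples coincide, we prove only consistency. The fixed-path analysis of [1] imposes neither restriction. We do not prove asymptotic normality of the posterior.

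## 4 Conclusion

At every regular parameter, the DSP-MFSV-CAPM posterior learns all static parameters from the returns at the parametric rate. This includes the level and persistence of the shrinkage processes. No truncation or modification of the prior is needed. Rates with superfluous factors, or with a growing number of assets, remain open.

# Supplementary Material

## A Proof of the posterior contraction result

### A.1 Definitions and preliminary bounds

Call $V=(v_1,\dots,v_L)\in\mathbb R^{N\times L}$ *admissible* for $x$ if $\sum_tv_t=\sum_tx_tv_t=0$. These are exactly the matrices $UP_x$. Put $A_t=\sum_{s\le t}v_s$ and $B_t=\sum_{s\le t}x_sv_s$. Summation by parts in (2) gives
$$
\langle V,\mathbf r_{1:L}\rangle=-\sum_{t<L}\sum_a(A_{a,t}\varepsilon_{\alpha_a,t}+B_{a,t}\varepsilon_{\beta_a,t})+\sum_{t\le L}\sum_{j\in\mathcal E}(u_j^\top v_t)\varepsilon_{j,t}.
$$
Thus $T_\chi$ depends only on $u$ and the shocks at times $1,\dots,L$. Given $W$ and $x$, the display is centred Gaussian with variance
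$$
Q=\sum_{t<L}\sum_a(A_{a,t}^2W_{\alpha_a,t}+B_{a,t}^2W_{\beta_a,t})+\sum_{t\le L}\sum_{j\in\mathcal E}(u_j^\top v_t)^2W_{j,t}.
$$
Writing $\mathrm n(\cdot;w)$ for the $N(0,w)$ density, we obtain
$$
G_\chi(u,W)=\iint\chi(x,U)\prod_{t\le L}\mathrm n(x_t;W_{x,t})\,e^{-Q/2}\,dU\,dx. \tag{A.1}
$$
Both $|T_\chi|$ and $|G_\chi|$ are at most $\|\chi\|:=\sup_x\int|\chi(x,U)|\,dU$.

**Continuity.** Each coefficient in $Q$ has the form $(w^\top UP_xy)^2$ with $w\ne0$. Here $y$ is a coordinate vector, or is $\mathbf 1$ or $x$ with the entries after some $t<L$ set to zero. For $x\in\mathcal X_L$, a vector in $\operatorname{span}(\mathbf 1,x)$ is either constant or has distinct entries. In each of our cases, $y$ or $x-y$ is nonconstant and has a repeated entry. So $P_xy\ne0$, and every coefficient is positive for almost every $U$.

For $x_t\ne0$, we have $\mathrm n(x_t;w)\le1/|x_t|$, and $\mathrm n(x_t;w)\to0$ as $w\to0$ or $w\to\infty$. By dominated convergence, $G_\chi$ extends continuously to the compact space of unit vectors $u_j$ and variances in $[0,\infty]$. The extension vanishes if any variance appearing in (A.1) is infinite.

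**Smoothness.** We have $|\partial_{h_{j,t}}e^{-Q/2}|\le(Q/2)e^{-Q/2}\le1$ and $|\partial_h\mathrm n(x_t;e^h)|\le C/|x_t|$. So $G_\chi$ is Lipschitz in $h$, uniformly in $u$. Its derivatives in $u$ are bounded by $C\sum_{j\in\mathcal E,t\le L}W_{j,t}$.

Realize the stationary log-variances as $\mu_j+\sigma_j\sum_{i\ge0}\phi_j^i\eta_{j,t-i}$. They are smooth in $\theta$, and the local suprema of these variables and their derivatives have all moments. The same holds for $W_{j,t}$ when $j\in\mathcal E$. Hence $g_\chi$ is continuously differentiable, and we may differentiate under the expectation.

**Averages.** Put
$$
\bar T_{\chi,k}=\frac1k\sum_{i=0}^{k-1}T_\chi(Y_{2i+1:2i+L}),
$$
and define $\bar G_{\chi,k}$ in the same way. Given $W$, the summands split into $L$ groups of bounded independent variables. Hoeffding's inequality gives
$$
\|\bar T_{\chi,k}-\bar G_{\chi,k}\|_{L^p}\le C_{\chi,p}k^{-1/2}, \tag{A.2}
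$$
uniformly over all $\theta\in\Theta$ and all initial states.

### A.2 Proof of Proposition 1

(a) The prior density of $(\mu_{\alpha_a},\mu_{\beta_a})$ at $(y,y')$ is
$$
\int f(v+\log n)f(y-v)f(y'-v)\,dv.
$$
Since $f(v)\asymp e^{-|v|/2}$, this is of order $n^{-1/2}$, uniformly on compact sets. For the upper bound use $f(v+\log n)\le Cn^{-1/2}e^{-v/2}$. For the lower bound restrict to $v\in[0,1]$.

Given $\lambda_a^2=l$, the density of $\Lambda_{ak}$ at $y$ is a constant times
$$
l^{1/10}|y|^{-4/5}\int_0^\infty s^{-7/5}\exp\{-1/(2s)-0.05\,ly^2s\}\,ds.
$$
The integral is bounded above, and is bounded away from zero when $l\le1$ and $y$ is bounded. Multiply over $k$ and integrate against $e^{-l}$. It follows that, on compact subsets of $\Theta$, the prior density satisfies
$$
\pi_n(\theta)\asymp n^{-N/2}\prod_{a,k}|\Lambda_{ak}|^{-4/5}. \tag{A.3}
$$
All points of $[\theta_0]$ have the same number of zero loadings. Integrating (A.3) over balls around them proves (a).

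(b) Adjoin the factor shocks $(\varepsilon_{j,t})_{j\in\mathcal F}$ to $(Y,S)$, which can only increase the divergence, and apply the chain rule. Near $[\theta_0]$, the map $\theta\mapsto(u_j,\mu_j)$ is Lipschitz.

A Gaussian transition in (1) contributes at most $C\|\theta-\theta'\|^2E(1+h_{j,t-1}^2)$. The same bound holds for a DSP transition, because $|(\log f)''|\le1/4$ implies that a location shift $b$ has divergence at most $b^2/8$. These second moments are bounded in $t$. The initial laws contribute at most $C\|\theta-\theta'\|^2$.

Given $h$, the laws of $x,\boldsymbol\alpha,\boldsymbol\beta$ and the factor shocks do not depend on $\theta$. Given all these variables, $\mathbf r_t$ is Gaussian and only its mean depends on $\theta$. Its contribution is at most
$$
\frac12E\Big[\Big\|\sum_{j\in\mathcal F}(u_j-u_j')\varepsilon_{j,t}\Big\|^2\max_{j\in\mathcal E\setminus\mathcal F}W_{j,t}^{-1}\Big]\le C\|\theta-\theta'\|^2.
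$$
Summing over $t$ proves (b). ∎

### A.3 Proof of Proposition 2

For $\xi=(\omega,s,\phi)\in(0,\infty)^2\times(-1,1)$, let $X_t=\omega e^{\zeta_t}$, where $\zeta$ is a centred Gaussian sequence with covariance $s\phi^{|t-t'|}$. We regard its joint cumulants as functions of $\xi$.

**Lemma A.1.** *Let $\xi_j$ be finitely many distinct points, and let $D_j=b_j+\dot\omega_j\partial_\omega+\dot s_j\partial_s+\dot\phi_j\partial_\phi$ have real coefficients. If $\sum_j(D_j\kappa)(\xi_j)=0$ for every joint cumulant $\kappa$ of order at least two, then every $D_j$ is zero.*

*Proof.* We use the classical expansion over connected graphs (compare [16]):
$$
\operatorname{cum}(X_{t_1},\dots,X_{t_m})=\omega^me^{ms/2}\sum_{\mathcal G\text{ connected}}\ \prod_{\{i,i'\}\in\mathcal G}\big(e^{s\phi^{|t_i-t_{i'}|}}-1\big). \tag{A.4}
$$
Indeed, the sum over all graphs on $\{1,\dots,m\}$ gives the joint moment. Grouping graphs by their components is then the moment–cumulant formula.

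*Equal times.* Here (A.4) equals $\kappa_m=\omega^me^{m^2s/2}q_m(s)$, where $q_m$ is the probability that a random graph with edge probability $1-e^{-s}$ is connected. A union bound gives
$$
1-q_m\le\sum_{1\le i\le m/2}\binom mi e^{-si(m-i)}\to0.
$$
The probability of each graph has logarithmic derivative $O(m^2)$ in $s$. Summing over disconnected graphs gives $q_m'=o(m^2)$.

Let $D_j'$ be $D_j$ without its last term. Then
$$
(D_j'\kappa_m)(\omega_j,s_j)=\omega_j^me^{m^2s_j/2}\big\{(b_j+m\dot\omega_j/\omega_j+m^2\dot s_j/2)q_m+\dot s_jq_m'\big\}.
$$
The expression in braces is $O(m^2)$. It is eventually bounded away from zero if $D_j'\ne0$. Among nonzero terms with distinct pairs $(s_j,\omega_j)$, the lexicographically largest pair therefore dominates. This proves:

$(*)$ If the pairs $(\omega_j,s_j)$ are distinct and $\sum_j(D_j'\kappa_m)(\omega_j,s_j)=0$ for all $m\ge2$, then every $D_j'$ is zero.

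By the product rule, $(*)$ also holds with $\kappa_m$ replaced by $F_m=m\,\omega se^{s/2}\kappa_m$.

*Two times.* The cumulant of $m$ copies of $X_0$ and one copy of $X_k$ is a smooth function of $(\omega,s,\phi^k)$ that vanishes when $\phi^k=0$. Its derivative in the last argument at zero is $F_m$, since only graphs in which the extra vertex is a leaf contribute to first order.

Discard the indices with $D_j=0$. Suppose some remain, and put $\rho=\max_j|\phi_j|$. If $\rho>0$, then for fixed $m$ and $k\to\infty$,
$$
0=\sum_j\big\{\phi_j^kD_j'F_m+k\phi_j^{k-1}\dot\phi_jF_m\big\}(\omega_j,s_j)+O(k\rho^{2k}).
$$
After division by $\rho^k$, this says that a linear combination of $1,k,(-1)^k,k(-1)^k$ tends to zero. Its coefficients must vanish. Thus, for each $\phi\in\{\rho,-\rho\}$ and all $m\ge2$,
$$
\sum_{j:\phi_j=\phi}(D_j'F_m)(\omega_j,s_j)=0,\qquad \sum_{j:\phi_j=\phi}\dot\phi_jF_m(\omega_j,s_j)=0.
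$$
The pairs within each sum are distinct. So $(*)$ gives $D_j=0$ whenever $|\phi_j|=\rho$, a contradiction.

If $\rho=0$, all the pairs are distinct, and the equal-time cumulants give $D_j'=0$. Taking $k=1$ then gives $\sum_j\dot\phi_jF_m(\omega_j,s_j)=0$. Hence every $\dot\phi_j=0$, again a contradiction. ∎

We prove both parts of the proposition together. In (a), let $\delta$ denote the value of a quantity in the limit model minus its value at $\theta_0$. In (b), take $\dot\theta$ orthogonal to every $\nabla g_\chi(\theta_0)$, and let $\delta$, or a dot, denote the derivative in that direction. We must show that $\dot\theta=0$. In both cases, $\delta EG_\chi=0$ for every $\chi$.

Extend the processes to $t\in\mathbb Z$. For a finitely supported nonnegative sequence $c$, put
$$
\Psi_j(c)=\log E\exp\Big(-\frac12\sum_tc_tW_{j,t}\Big).
$$
On sequences with a fixed finite support, $\delta\Psi_j$ is continuous and vanishes at zero. In case (b) this follows by dominated convergence, with dominating variable $\sum_t|\dot h_{j,t}|$.

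Let $p(x)=E\prod_t\mathrm n(x_t;W_{x,t})$. With squares taken entrywise, let
$$
\Phi(x,V)=\sum_a\Psi_{\alpha_a}(A_a^2)+\sum_a\Psi_{\beta_a}(B_a^2)+\sum_{j\in\mathcal E}\Psi_j\big((u_j^\top V)^2\big).
$$
By independence, $EG_\chi=\iint\chi(x,U)\,p(x)e^{\Phi(x,UP_x)}\,dU\,dx$. So the continuous function $\delta(pe^\Phi)$ vanishes. Taking $U=0$ gives $\delta p=0$. Since $p>0$ at $\theta_0$,
$$
\delta\Phi(x,V)=0\quad\text{for all }x\in\mathcal X_L\text{ and all admissible }V. \tag{A.5}
$$

**Step 1: the market.** In case (a), $\delta p=0$ gives $\int p=1$, so the market variances are positive almost surely. In both cases, the Fourier transform of $p$ at $v$ is $e^{\Psi_x(v^2)}$. Hence $\delta\Psi_x=0$. In case (b), the interchange is justified by $\sup_h\int|\partial_h\mathrm n(y;e^h)|\,dy<\infty$.

**Step 2: the slopes.** Take $L=3$ and
$$
V=\lambda e_a(1,-2,1),\qquad x=\lambda^{-1}\big(b_1,\ (b_1-b_2)/2,\ -b_2\big),
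$$
where $b_1b_2\ne0$ and $b_1\ne\pm b_2$. Then $x\in\mathcal X_3$, the matrix $V$ is admissible, and $B_a=(b_1,b_2)$. All other arguments in $\Phi$ tend to zero with $\lambda$. By (A.5) and continuity, $\delta\Psi_{\beta_a}(c_1,c_2)=0$ for all $c_1,c_2\ge0$.

**Step 3: separating the intercepts from the errors.** For $w\in\mathbb R^N$, define
$$
X_t^w=\sum_{j\in\mathcal E}(u_j^\top w)^2W_{j,t},\qquad \Gamma_w(c)=\log E\exp\Big(-\frac12\sum_tc_tX_t^w\Big).
$$
The variables $X_t^w$, and in case (b) also $\dot X_t^w$, are bounded in $L^2$ uniformly in $t$. Hence $\delta\Gamma_w$ is continuous for the $\ell^1$ norm of $c$, even as the support grows.

Let $y_0,\dots,y_L$ be real numbers with $y_0=y_L=0$ and all increments $\Delta y_t=y_t-y_{t-1}$ nonzero. The complement of $\mathcal X_L$ is a finite union of hyperplanes whose normals have at most two nonzero entries. So some $x\in\mathcal X_L$ is orthogonal to $\Delta y$. Apply (A.5) to $\lambda x$ and $v_t=w\,\Delta y_t$, and let $\lambda\to0$. This gives
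$$
\sum_a\delta\Psi_{\alpha_a}(w_a^2y^2)+\delta\Gamma_w\big((\Delta y)^2\big)=0. \tag{A.6}
$$
By continuity and invariance under even time shifts, (A.6) holds for every finitely supported $y$ on $\mathbb Z$. Its first term is unchanged when any entries of $y$ change sign. The same must then be true of its second term.

Given $c_1,\dots,c_k\ge0$, choose $y_0,\dots,y_k$ with $\Delta y_t=\sqrt{c_t}$ and $y_k=-y_{k-1}$. On each side, extend $y$ linearly to zero in $K$ steps. The added squared increments sum to $(y_0^2+y_k^2)/K$.

Now change the sign of $y_t$ for all $t\ge k$. The increment at time $k$ becomes zero, and every other squared increment is unchanged. Letting $K\to\infty$ gives
$$
\delta\Gamma_w(c_1,\dots,c_k)=\delta\Gamma_w(c_1,\dots,c_{k-1},0).
$$
By induction, $\delta\Gamma_w=0$. Then (A.6) with $w=e_a$ gives $\delta\Psi_{\alpha_a}=0$.

**Step 4: the market and DSP parameters.** We now have $\delta\Psi_j(c_1,c_2)=0$ for every $j\notin\mathcal E$. In case (a), uniqueness of Laplace transforms shows that $(W_{j,1},W_{j,2})$ has its true law. The process is therefore active. The mean, variance and lag-one correlation of $h_j$ determine its parameters.

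In case (b), use Frullani's formula
$$
h_{j,t}=\int_0^\infty\big(e^{-c/2}-e^{-cW_{j,t}/2}\big)\frac{dc}c.
$$
For times in $\{1,2\}$, the expectation of one such integrand, or of a product of two, has derivative zero. The integrand and its derivative each have constant sign in $c$, with absolute integrals $|h_{j,t}|$ and $|\dot h_{j,t}|$. Fubini's theorem therefore gives
$$
\delta Eh_{j,1}=\delta Eh_{j,1}^2=\delta E(h_{j,1}h_{j,2})=0.
$$
Hence $\dot\mu_j=\dot\phi_j=\dot\sigma_j=0$.

**Step 5: the error components.** Differentiating $\delta\Gamma_w=0$ at $c=0$ shows that $\delta$ annihilates every joint cumulant of $X^w$. A cumulant of order at least two is a sum over the active components. Component $j$ has the form in Lemma A.1, with
$$
\xi_j=\big((\ell_j^\top w)^2,\ \sigma_j^2/(1-\phi_j^2),\ \phi_j\big).
$$
Choose $w$ so that $\ell\ell^\top\mapsto(\ell^\top w)^2$ is positive and injective on the finitely many matrices involved. This excludes only finitely many hyperplanes.

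In case (a), apply the lemma with $D_j$ equal to the difference between the multiplicities of $\xi_j$ in the two models. The multisets of active triples must agree. Since $\theta_0$ has $N+r$ of them, no component is frozen.

In case (b), regularity makes the $\xi_j$ distinct, and the lemma gives $\dot\xi_j=0$. Thus $\dot\phi_j=\dot\sigma_j=0$, and $\dot\ell_j^\top w=0$ for a dense set of $w$. Together with Step 4, this gives $\dot\theta=0$. ∎

### A.4 Proof of Proposition 3

**Lemma A.2.** *Let $h^{(q)}$, $q\ge1$, be scalar autoregressions of the form (1) with a common innovation law. Their parameters $(\mu_q,\phi_q,\sigma_q)\in\mathbb R\times(-1,1)\times(0,\infty)$ and deterministic initial states are arbitrary. Along a subsequence, $(h_t^{(q)})_{t\ge1}$ converges in law in $[-\infty,\infty]^{\mathbb N}$ to a process $h$ of one of two types.*

*(A) The parameters converge in $\mathbb R\times(-1,1)\times(0,\infty)$. The process $h$ can be coupled with the stationary solution $h^\circ$ for the limiting parameters so that $h_t-h_t^\circ\to0$ almost surely.*

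*(B) Along each parity class of $t$, either $h_t$ converges almost surely to a finite constant, or $|h_t|\to\infty$ in probability.*

*Proof.* Write $h_t^{(q)}=m_t^{(q)}+\sigma_q\sum_{i=0}^{t-1}\phi_q^i\eta_{t-i}$. The deterministic part satisfies
$$
m_t^{(q)}-m_s^{(q)}=(1-\phi_q^{t-s})(\mu_q-m_s^{(q)}),\qquad s<t. \tag{A.7}
$$
Pass to a subsequence along which the laws converge, $\phi_q\to\phi\in[-1,1]$, $\sigma_q\to\sigma\in[0,\infty]$, and $m_t^{(q)}\to m_t\in[-\infty,\infty]$ for every $t$.

If $\sigma=\infty$, the density of $h_t^{(q)}$ is at most $C/\sigma_q$. Then $|h_t|=\infty$ almost surely, which is type (B). Otherwise $h_t=m_t+\sigma\sum_{i<t}\phi^i\eta_{t-i}$, and there are three cases.

- Suppose $|\phi|<1$. If at most one $m_t$ is finite, we have type (B). If two are finite, (A.7) shows that $\mu_q$ has a finite limit $\mu$ and that $m_t\to\mu$. This is type (A) if $\sigma>0$, and type (B) if $\sigma=0$.
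- Suppose $|\phi|=1$ and $\sigma>0$. The central limit theorem gives $P(|h_t|\le R)\to0$ for every $R$, whatever the $m_t$ are. This is type (B).
- Suppose $|\phi|=1$ and $\sigma=0$, so that $h_t=m_t$. If a parity class has two finite terms $m_s$ and $m_{s+2i}$, then (A.7) gives $m_{s+2k}=m_s+(k/i)(m_{s+2i}-m_s)$ for all $k\ge0$. This sequence is constant or diverges. Otherwise the class is eventually infinite. Again we have type (B). ∎

Write $P_{\theta,h}$ for the law with initial log-variances $h$, and $P^\circ$ for the law under $\theta_0$ with stationary log-variances.

**Step 1: block events.** Choose a sequence $(\chi_i)$ that contains a $\|\cdot\|$-dense subset for each $L$. By the ergodic theorem and (A.2), there are $k_1<k_2<\cdots$ such that
$$
P^\circ\Big(\max_{i\le m}|\bar T_{\chi_i,k_m}-g_{\chi_i}(\theta_0)|>\frac1m\Big)\le\frac{2^{-m}}{10},
$$
$$
\sup_{\theta,h}P_{\theta,h}\Big(\max_{i\le m}|\bar T_{\chi_i,k_m}-\bar G_{\chi_i,k_m}|>\frac1m\Big)\le\frac{2^{-m}}{10}.
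$$
Define
$$
\mathcal A_q=\{|\bar T_{\chi_i,k_m}-g_{\chi_i}(\theta_0)|\le1/m\ \text{ for all }i\le m\le q\},
$$
$$
\mathcal A_q'=\{|\bar G_{\chi_i,k_m}-g_{\chi_i}(\theta_0)|\le2/m\ \text{ for all }i\le m\le q\}.
$$
Then
$$
P^\circ(\mathcal A_q)\ge0.9,\qquad P_{\theta,h}(\mathcal A_q)\le0.1+P_{\theta,h}(\mathcal A_q'). \tag{A.8}
$$
We claim that, for some $q$,
$$
\sup_{\varrho(\theta)\ge\epsilon}\ \sup_hP_{\theta,h}(\mathcal A_q')\le0.1. \tag{A.9}
$$

**Step 2: passing to a limit.** Suppose the claim is false. For every $q$, choose $\theta_q$ with $\varrho(\theta_q)\ge\epsilon$, and an initial state, under which $\mathcal A_q'$ has probability greater than $0.1$. Pass to a subsequence along which the $u_j$ converge and Lemma A.2 applies to every process. By independence, the processes converge jointly to independent limits.

The sets $\mathcal A_q'$ decrease, and they are closed in the compactified $(u,W)$-space. By the portmanteau theorem, $\mathcal A'=\bigcap_q\mathcal A_q'$ has probability at least $0.1$ under the limit law. By density, on $\mathcal A'$ we have
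$$
\bar G_{\chi,k_m}(u,W)\to g_\chi(\theta_0)\quad\text{for every }\chi. \tag{A.10}
$$

Define a limit model $(u,W^\circ)$ as follows. For a process of type (A), take $W_j^\circ=e^{h_j^\circ}$. For a process of type (B), take the value $\exp(\lim h_{j,t})$ on a convergent parity class, and the value zero on a divergent class.

**Step 3: comparing $W$ with $W^\circ$.** On a divergent class, the proportion of times $t\le2k$ with $|h_{j,t}|\le R$ tends to zero in $L^1$. Along a subsequence of $(k_m)$, this convergence holds almost surely for every integer $R$ and every divergent class. We work along that subsequence.

Fix $\gamma>0$. Take $L=3$ and $\chi(x,U)=\chi'(x)\chi''(U)$. Here $0\le\chi'\le1$ equals one on a large compact subset of $\mathcal X_3$, and $\chi''$ is a probability density concentrated near zero. These can be chosen so that $g_\chi(\theta_0)>1-\gamma$.

We have $0\le G_\chi\le1$, and $G_\chi=0$ if any $W_{j,1}$ or $W_{j,2}$ is infinite. By compactness, there is $R$ such that $G_\chi\le1/2$ whenever some $h_{j,1}$ or $h_{j,2}$ exceeds $R$. By (A.10), on $\mathcal A'$ the proportion of pairs of times $(2i+1,2i+2)$ at which some log-variance exceeds $R$ has upper limit at most $2\gamma$.

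Since $\gamma$ is arbitrary, the following holds almost surely on $\mathcal A'$. On each divergent class, and for every $R'$, the proportion of times with $h_{j,t}>-R'$ tends to zero. Consequently, for every $j$, the average distance between $W_{j,t}$ and $W_{j,t}^\circ$, in a metric for $[0,\infty]$, tends to zero. Uniform continuity gives
$$
\bar G_{\chi,k_m}(u,W)-\bar G_{\chi,k_m}(u,W^\circ)\to0.
$$

The active processes are stationary functions of independent innovations, and the frozen ones are invariant under even shifts. So $\bar G_{\chi,k}(u,W^\circ)\to EG_\chi(u,W^\circ)$ almost surely. Since $\mathcal A'$ has positive probability, (A.10) yields $EG_\chi(u,W^\circ)=g_\chi(\theta_0)$ for every $\chi$.

By Proposition 2(a), every process is of type (A), and $\theta_q$ converges along the subsequence to a point of $[\theta_0]$. This contradicts $\varrho(\theta_q)\ge\epsilon$ and proves (A.9).

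**Step 4: the test.** Fix $q$ as in (A.9). The event $\mathcal A_q$ is determined by $Y_{1:b}$ for some $b$, and it depends only on the shocks at those times. Divide the sample into $\lfloor n/b\rfloor$ blocks. Let $I_i$ indicate that block $i$ satisfies $\mathcal A_q$, and let $\varphi_n$ reject when the average of the $I_i$ is below $1/2$.

Suppose $\varrho(\theta)\ge\epsilon$. By the Markov property, (A.8) and (A.9), the conditional mean of $I_i$ given all earlier log-variances and shocks is at most $0.2$. The Azuma–Hoeffding inequality gives $E_\theta(1-\varphi_n)\le e^{-cn}$ for large $n$, uniformly in $\theta$.

Under $P^\circ$, the average of the $I_i$ converges almost surely to a number at least $0.9$. The stationary law of $h_0$ has a positive density, so the actual initial law is absolutely continuous with respect to it. The same convergence therefore holds under $P_{\theta_0}$, and $E_{\theta_0}\varphi_n\to0$. ∎

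### A.5 Proof of Proposition 4

Every point of $[\theta_0]$ is regular. By Proposition 2(b), we can choose finitely many $\chi$ such that the vector $g$ of their means has an injective derivative at each of these points. Since $g$ is constant on $[\theta_0]$, there are $c_0,\delta_1>0$ with
$$
\|g(\theta)-g(\theta_0)\|\ge2c_0\varrho(\theta)\qquad\text{when }\varrho(\theta)\le\delta_1.
$$
Take $\delta_1$ small enough that this neighbourhood is compact in $\Theta$. Let $\bar T$ and $\bar G$ be the corresponding vectors of averages, with the largest $k$ that the sample allows. Then $k\asymp n$.

On this neighbourhood, the $|\phi_j|$ are bounded away from one. Since $G_\chi$ is Lipschitz in $h$, summing a geometric series shows that $k\bar G$ is $C$-Lipschitz in each of its $O(n)$ independent inputs $h_{j,0},\eta_{j,t}$. The associated Doob martingale differences are bounded in $L^p$. Burkholder's inequality gives $\|\bar G-E_\theta\bar G\|_{L^p}\le Cn^{-1/2}$.

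Coupling with the stationary solution gives $\|E_\theta\bar G-g(\theta)\|\le C/n$. Together with (A.2), this yields
$$
\sup_{\varrho(\theta)\le\delta_1}E_\theta\|\bar T-g(\theta)\|^p\le Cn^{-p/2}.
$$
Let $\varphi_{n,M}$ reject when $\|\bar T-g(\theta_0)\|>c_0M/\sqrt n$. If $M/\sqrt n\le\varrho(\theta)\le\delta_1$, acceptance implies $\|\bar T-g(\theta)\|\ge c_0\varrho(\theta)$. Both bounds follow from Markov's inequality. ∎

### A.6 Proof of Theorem 5

Write $\mathcal B_{n,M}=\{\varrho\le M/\sqrt n\}$ and $b_n=\Pi_n(\mathcal B_{n,1})\asymp n^{-(N+D)/2}$. The laws of $(Y,S)$ are mutually absolutely continuous over $\Theta$. Let $L_\theta$ be the likelihood ratio of $Y$ relative to $\theta_0$, and put $Z_n=\int L_\theta\,d\Pi_n$.

**A basic inequality.** Let $\bar L=b_n^{-1}\int_{\mathcal B_{n,1}}L_\theta\,d\Pi_n$. Jensen's inequality and Proposition 1(b) give $E_{\theta_0}(-\log\bar L)\le C$. Also $E_{\theta_0}(\log\bar L)_+\le E_{\theta_0}\bar L=1$. So $E_{\theta_0}(-\log\bar L)_+\le C$, and for every $K>0$,
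$$
P_{\theta_0}(Z_n<e^{-K}b_n)\le C/K. \tag{A.11}
$$
For measurable $F(\theta,Y,S)\in[0,1]$, let $\Pi_n(F\mid Y)$ be its posterior mean. Fubini's theorem gives $E_{\theta_0}\{Z_n\Pi_n(F\mid Y)\}=\int E_\theta F\,d\Pi_n$. Hence
$$
E_{\theta_0}\Pi_n(F\mid Y)\le\frac CK+\frac{e^K}{b_n}\int E_\theta F\,d\Pi_n(\theta). \tag{A.12}
$$

**Part (a).** Apply (A.12) to $F=(1-\varphi_n)\mathbf 1\{\varrho\ge\epsilon\}$, and add $E_{\theta_0}\varphi_n$. Use Proposition 3, and let $n\to\infty$ and then $K\to\infty$.

**Part (b), upper bounds.** Let $\epsilon\le\min(\delta_0,\delta_1)$ be less than half the distance between any two points of $[\theta_0]$. Use Proposition 3 with this $\epsilon$, and Proposition 4 with $p=D+1$. Take
$$
F=(1-\varphi_n)(1-\varphi_{n,M})\mathbf 1\{\theta\notin\mathcal B_{n,M}\}.
$$
Divide $\{M/\sqrt n<\varrho\le\epsilon\}$ into dyadic shells. By Proposition 1(a),
$$
\int E_\theta F\,d\Pi_n\le e^{-cn}+C\sum_{i\ge0}(2^iM)^{-D-1}(2^{i+1}M)^Db_n\le e^{-cn}+\frac{Cb_n}M.
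$$
Now (A.12) gives
$$
\limsup_nE_{\theta_0}\Pi_n(\mathcal B_{n,M}^c\mid Y)\le C\big(M^{-D-1}+K^{-1}+e^K/M\big).
$$
Choosing $K=\frac12\log M$, we obtain
$$
\lim_{M\to\infty}\limsup_nE_{\theta_0}\Pi_n(\mathcal B_{n,M}^c\mid Y)=0. \tag{A.13}
$$
This is the upper bound for $\varrho$.

Fix $\theta_*\in[\theta_0]$, and put $\lambda_t(\theta)=\log\Sigma_t(\theta)_{11}$. On the $\epsilon$-ball about $\theta_*$, the norm of $\Sigma_t^{-1}$ and the first two derivatives of $\Sigma_t$ and $\lambda_t$ are bounded by
$$
\mathcal K_t=C\exp\Big(C\sum_{j\in\mathcal E}|h_{j,t-1}|\Big).
$$
This sequence is stationary and ergodic, and has all moments. For positive definite matrices,
$$
H\big(N(0,\Sigma),N(0,\Sigma')\big)\le C\|\Sigma'^{-1}\|\,\|\Sigma-\Sigma'\|.
$$
This follows from the Gaussian divergence formula when the product of norms is at most $1/2$, and from $H\le\sqrt2$ otherwise. Hence, uniformly on the ball,
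$$
d_n(\theta)\le C\varrho(\theta)\Big(\frac1n\sum_t\mathcal K_t^4\Big)^{1/2}=O_P(1)\,\varrho(\theta). \tag{A.14}
$$
With (A.13), this gives the upper bound for $d_n$.

**Part (b), lower bounds.** For $\varrho$, apply (A.12) to the indicator of $\mathcal B_{n,1/M_n}$, whose prior mass is $O(M_n^{-D}b_n)$.

For $d_n$, fix $M$ and consider $\|\theta-\theta_*\|\le M/\sqrt n$. Since $\max_{t\le n}\mathcal K_t=o_P(\sqrt n)$, with probability tending to one we have $|\lambda_t(\theta)-\lambda_t(\theta_*)|\le1$ for all such $\theta$ and all $t\le n$. Hellinger distance decreases under marginalization, and $H(N(0,e^y),N(0,e^{y'}))\ge c|y-y'|$ when $|y-y'|\le1$. Taylor's theorem and the ergodic theorem then give, uniformly in $\theta$,
$$
d_n(\theta)\ge c\Big|\frac1n\sum_t\{\lambda_t(\theta)-\lambda_t(\theta_*)\}\Big|=c\,|v_*^\top(\theta-\theta_*)|+o_P(n^{-1/2}),
$$
where $v_*=E\nabla\lambda_1(\theta_*)$. The entry of $v_*$ belonging to the mean $\mu_j$ of the first idiosyncratic log-variance is positive, because $\phi_j<1$.

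Fix $\gamma>0$. With probability tending to one, the set $\mathcal B_{n,M}\cap\{d_n<1/(M_n\sqrt n)\}$ lies in the union, over $\theta_*$, of the deterministic sets
$$
\{\theta:\ \|\theta-\theta_*\|\le M/\sqrt n,\ \ |v_*^\top(\theta-\theta_*)|\le\gamma/\sqrt n\}.
$$
Integrating (A.3) first in that coordinate $\mu_j$ shows that this union has prior mass at most $C_M\gamma b_n$. By (A.12), its expected posterior mass is at most $C/K+C_M\gamma e^K$. Let $\gamma\to0$ and then $K\to\infty$. Finally, let $M\to\infty$ and use (A.13).

**Part (c).** Let $\tilde P_\theta$ be the law of $(Y,S)$ under $\theta$, after relabelling from $\theta_*$ to $\theta_0$. Then $\tilde P_{\theta_*}=\mathbb P_n$. On $\mathcal B_{n,M}$, both divergences between $\tilde P_\theta$ and $\mathbb P_n$ are at most $CM^2$.

Suppose $\mathbb P_n(A_n)\to0$. The data-processing inequality gives
$$
\sup_{\theta\in\mathcal B_{n,M}}\tilde P_\theta(A_n)\le\frac{CM^2+\log2}{\log\{1/\mathbb P_n(A_n)\}}\to0.
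$$
Apply (A.12) to the event that $\theta\in\mathcal B_{n,M}$ and the relabelled pair lies in $A_n$. Together with (A.13), this gives $\mathbb Q_n(A_n)\to0$.

For the converse, Bayes' formula gives
$$
\frac{d\mathbb Q_n}{d\mathbb P_n}=\frac{\tilde Z_n}{Z_n},\qquad \tilde Z_n=\int\frac{d\tilde P_\theta}{d\mathbb P_n}\,d\Pi_n(\theta).
$$
The proof of (A.11) applies to $\tilde Z_n$, so $b_n/\tilde Z_n=O_P(1)$. Moreover,
$$
Z_n=\frac{\int_{\mathcal B_{n,M}}L_\theta\,d\Pi_n}{\Pi_n(\mathcal B_{n,M}\mid Y)}.
$$
The numerator has mean at most $CM^Db_n$, so (A.13) gives $Z_n/b_n=O_P(1)$. Thus $d\mathbb P_n/d\mathbb Q_n$ is bounded in $\mathbb P_n$-probability. For every $\gamma>0$ there is then $C_\gamma$ such that $\mathbb P_n(A)\le\gamma+C_\gamma\mathbb Q_n(A)$ for all events $A$ and all large $n$. This proves the converse. ∎

### A.7 Necessity of relabelling

Suppose $N,r\ge2$, the vectors $(\ell_j)_{j\in\mathcal E}$ of $\theta_0$ are pairwise nonproportional, and the first factor has $\phi_1\ne0$. Then $[\theta_0]$ consists of the $2^rr!$ signed permutations of the factors. These preserve the prior and the likelihood. By Theorem 5(a), each small ball about a point of $[\theta_0]$ has posterior mass tending to $1/(2^rr!)$.

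Let $\theta'$ exchange the first two factors, and compute $\Sigma_t$ without relabelling the true path. The part of $\Sigma_t(\theta')-\Sigma_t(\theta_0)$ that depends on $\tilde h_{1,t-1}$ is
$$
\ell_2\ell_2^\top e^{\phi_2\tilde h_{1,t-1}+\sigma_2^2/2}-\ell_1\ell_1^\top e^{\phi_1\tilde h_{1,t-1}+\sigma_1^2/2}.
$$
It is nonconstant and independent of the remaining part. By the ergodic theorem, the distance of [1] between $\theta'$ and $\theta_0$ converges to a positive constant. The Lipschitz estimate used for (A.14) keeps this distance bounded away from zero on a small ball about $\theta'$. That ball lies in the sieve of [1] for large $n$, so contraction without relabelling fails. ∎

## References

[1] D. A. Coulson, D. S. Matteson and M. T. Wells. Modeling dynamic correlation matrices with shrinkage priors. arXiv:2605.06818, 2026.

[2] G. Kastner, S. Frühwirth-Schnatter and H. F. Lopes. Efficient Bayesian inference for multivariate factor stochastic volatility models. *J. Comput. Graph. Statist.* 26, 2017.

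[3] D. R. Kowal, D. S. Matteson and D. Ruppert. Dynamic shrinkage processes. *J. R. Stat. Soc. B* 81, 2019.

[4] Q. Song and G. Cheng. Bayesian fusion estimation via t-shrinkage. arXiv:1812.10594.

[5] S. Banerjee. Horseshoe shrinkage methods for Bayesian fusion estimation. arXiv:2102.07378.

[6] L. Hardcastle, A. Roy and P. Samartsidis. Tensor decomposed factor loadings for time-varying covariance estimation and counterfactual imputation. arXiv:2612.16609, 2026.

[7] E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2014.

[8] R. Douc, J. Olsson and F. Roueff. Posterior consistency for partially observed Markov models. arXiv:1608.06851.

[9] S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 2007.

[10] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.

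[11] R. Douc, E. Moulines, J. Olsson and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* 39, 2011.

[12] D. Ryabko. Uniform hypothesis testing for ergodic time series distributions. arXiv:1107.4165.

[13] E. Sentana and G. Fiorentini. Identification, estimation and testing of conditionally heteroskedastic factor models. *J. Econometrics* 102, 2001.

[14] J. Chan, E. Eisenstat and X. Yu. Large Bayesian VARs with factor stochastic volatility: identification, order invariance and structural analysis. arXiv:2207.03988.

[15] S. Bonhomme and J.-M. Robin. Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econ. Stud.* 77, 2010.

[16] C. L. Mallows and J. Riordan. The inversion enumerator for labeled trees. *Bull. Amer. Math. Soc.* 74, 1968.
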